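# U-CAMP: Local wavelet representations whose stability constants do not depend on the spatial dimension

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The L-CAMP wavelet systems of Hur and Ron keep their performance grade and their cost per entry as the dimension $n$ grows. We ask whether the constants in the underlying norm equivalences can be kept as well. For the eight L-CAMP families, the condition numbers grow exponentially. For any dyadic Riesz basis that comes from a multiresolution analysis with one scaling function, the product of the condition numbers in $L_2$ and $W_2^\alpha$ is at least $(2\sqrt n)^\alpha$. One redundant wavelet removes the obstruction. For every integer $s\ge2$ and every $n$, we construct $2^n$ piecewise-constant mother wavelets whose condition number in each $W_2^\alpha$, $0\le\alpha<s$, is bounded independently of $n$. So are their total support volume and the cost per entry of decomposition and of exact, stable reconstruction. The bounds depend on $s$ and $\alpha$, and are very large.**

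*Index Terms*— **multidimensional wavelets, wavelet frames, L-CAMP, condition numbers, expander graphs, fast algorithms.**

## I. Introduction

A finite set $\Psi\subset L_2(\mathbb R^n)$ generates the wavelet system

$$X(\Psi):=\{\psi_{j,k}:=2^{jn/2}\psi(2^j\cdot-k):\ \psi\in\Psi,\ j\in\mathbb Z,\ k\in\mathbb Z^n\}.$$

Hur and Ron [8] measure its localness by $\operatorname{vol}(\Psi):=\sum_\psi\operatorname{vol}(\operatorname{supp}\psi)$. They grade its performance by the range of $\alpha$ for which

$$N_\alpha(f):=\Big(\sum_{\psi,j,k}4^{j\alpha}|\langle f,\psi_{j,k}\rangle|^2\Big)^{1/2}$$

is equivalent to the Sobolev seminorm $|f|_\alpha:=\|(|\cdot|^\alpha\widehat f\,)^\vee\|$. Their L-CAMP systems have a grade and a cost per entry that do not deteriorate with $n$, and a volume that grows at most linearly.

A grade says that an equivalence holds, but not how well. Let $A_\alpha,B_\alpha$ be the best constants in

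$$B_\alpha|f|_\alpha\le N_\alpha(f)\le A_\alpha|f|_\alpha,\qquad f\in L_2(\mathbb R^n),\tag{1}$$

and call $\kappa_\alpha:=A_\alpha/B_\alpha\in[1,\infty]$ the *condition number*. We sum over $\psi$ in $\ell_2$, where [8] uses $\ell_1$, so that $\kappa_0^2$ is the ratio of the frame bounds. The coefficient norm determines $|f|_\alpha$ only up to the factor $\kappa_\alpha$. This leads to our question:

*Can a local, fast, high-performance wavelet representation have condition numbers that stay bounded as $n\to\infty$?*

The usual candidates fail. For the L-CAMP systems I–VIII we show that $\kappa_\alpha\ge c\,2^{n/2}n^{-2\alpha}$ for $\alpha$ below the Jackson grade, however the mother wavelets are normalized. Orthonormal tensor-product wavelets have $\kappa_0=1$, but with one scaling function they must have $\kappa_\alpha\ge(2\sqrt n)^\alpha$.

The answer is nevertheless yes. Given an integer $s\ge2$ and any $n$, we construct a system, called U-CAMP ("U" for "uniform"), with these properties:

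(i) As in L-CAMP, there are $2^n$ mother wavelets, constant on the cubes of the half-integer grid.

(ii) For $0\le\alpha<s$, the number $\kappa_\alpha$ is bounded in terms of $s$ and $\alpha$ alone. In particular, the Bernstein-type grade is at least $s$.

(iii) $\operatorname{vol}(\Psi)$ is bounded in terms of $s$ alone.

(iv) So is the cost per entry of decomposition and of exact reconstruction.

(v) So are the $\ell_2$-norms of these two maps, for any number of levels.

With fewer than $2^n$ wavelets of the type in (i), properties (ii) and (v) cannot both hold for large $n$. Our bounds are far too large for computation: the result settles the dependence on $n$, and does not replace L-CAMP in moderate dimensions.

The closest earlier constructions are [8] and its sequel [9], which gives Riesz bases with $s$ vanishing moments and $\operatorname{vol}(\Psi)<s+1$ in every dimension. The coset sum of Hur and Zheng [10] also has a dimension-free cost per entry. To our knowledge, none of these works bounds $\kappa_\alpha$ uniformly in $n$. Dijkema, Schwab and Stevenson [3] do obtain dimension-free condition numbers. They use tensor products with an independent scale in each variable, which are not of the form $X(\Psi)$.

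Several tools are borrowed. Prediction from coarse averages comes from [1], [8], and our inversion is a lifting step [12]. Layers of expanders of geometrically changing size are familiar from linear-time codes [11]. We also use the ANOVA decomposition [4], and the fact that parity checks whose nontrivial sums all have large weight define orthogonal arrays [6].

We write $\chi$ for the indicator of $[0,1)^n$, and $\mathbb T^n:=[-\pi,\pi)^n$. For $J\subset\{1,\dots,n\}$, $\xi_J$ is the restriction of a vector $\xi$ to $J$. Frequency integrals are taken against $(2\pi)^{-n}d\xi$. The letter $c$ denotes absolute constants, unless stated otherwise. **The constants in $\lesssim$ and $\approx$ depend only on $s$.**

Section II defines the system, and Section III gives the algorithms. Section IV states the theorems, which are proved in the two appendices.

## II. The U-CAMP system introduced

The *cells* of $\mathbb Z^n$ are the sets $2k+\{0,1\}^n$. Haar compression is

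$$(Cy)(k):=2^{-n/2}\sum_{\nu\in\{0,1\}^n}y(2k+\nu).$$

For $f\in L_2$, the sequences $y_j(k):=\langle f,\chi_{j,k}\rangle$ satisfy $y_j=Cy_{j+1}$. Finite real filters $t_i$ define a *filter bank* and its mother wavelets by

$$(Wy)_i(k):=\sum_lt_i(l)\,y(2k+l),\qquad \psi_i:=\sum_lt_i(l)\chi_{1,l}.\tag{2}$$

Then $\operatorname{vol}(\Psi)$ is $2^{-n}$ times the total number of taps, and

$$N_\alpha(f)^2=\sum_j4^{j\alpha}\|Wy_{j+1}\|^2.\tag{3}$$

**Blocks.** Let $w\ge1$ be an integer depending only on $s$, to be fixed in (16). Put $R:=2^w$ and $q:=4s^4w+s$. If $n\ge q$, split the coordinates into $q$ *blocks* $J_i$, each of size $m$ or $m+1$, where $m:=\lfloor n/q\rfloor$. If $n<q$, use $n$ blocks of size one. For a set $I$ of blocks, let $J(I)$ be their union. Call $I$ *small* if $0<|I|<s$, and *large* if $|I|\ge s$.

Let $P_J$ average over the $J$-coordinates within each cell. Thus $(P_Jy)(x)$ is the mean of $y(x\oplus a)$ over $a\in\{0,1\}^J$, where $\oplus a$ flips the last binary digit of $x(l)$ whenever $a(l)=1$. Put

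$$P:=C^*C,\qquad Q_I:=\prod_{i\in I}(1-P_{J_i})\prod_{i\notin I}P_{J_i},\qquad Z:=\sum_{I\text{ large}}Q_I.$$

The $Q_I$ are mutually orthogonal projections with sum $1$, and $Q_\emptyset=P$. On each cell, the range of $Q_I$ is spanned by the Walsh functions $\nu\mapsto\prod_{l\in\sigma}(-1)^{\nu(l)}$ for which $\sigma$ meets exactly the blocks in $I$.

**Differences within a cell.** We need the following expanders.

*Result 1 ([5]; [7, Theorem 8.2]):* For every $k$ there is an 8-regular multigraph on $k^2$ vertices whose nontrivial eigenvalues have modulus at most $5\sqrt2$.

Take the twelfth power of the normalized adjacency matrix, tensored if necessary with the $2\times2$ averaging matrix. For every order $2^t$, this gives a doubly stochastic matrix of norm at most $1/4$ on mean-zero vectors. It has at most $D$ nonzero entries per row, with $D$ absolute.

*Lemma 1:* For every $r\ge1$ there is a $(2^r-1)\times2^r$ matrix $L$, with at most $D+1$ nonzero entries per row, such that

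$$\tfrac14\|v-\bar v\|\le\|Lv\|\le3\|v-\bar v\|,\tag{4}$$

where $\bar v$ is the mean of $v$. Its restriction to mean-zero vectors is inverted in at most $c2^r$ operations.

*Proof:* Split $v$ into layers $v_0,\dots,v_r$ of sizes $n_0=1$ and $n_t=2^{t-1}$. Let $X_1:=1$. For $t\ge2$, let $X_t$ consist of two stacked copies of the above matrix of order $n_{t-1}$. Define

$$Lv:=(v_t-X_tv_{t-1})_{t=1}^r.$$

Then $L$ annihilates constants, and $\|L\|\le1+\sqrt2$.

Write $v_t=\mu_t+v_t'$, with $\mu_t$ the mean of $v_t$, and put $a_t:=\sqrt{n_t}\,|\mu_t-\mu_{t-1}|$. The matrix $X_t$ preserves the mean-zero property and has norm at most $1/2$ on such vectors. Hence

$$\|Lv\|^2=\sum a_t^2+\sum\|v_t'-X_tv_{t-1}'\|^2\ge\sum a_t^2+\tfrac14\sum\|v_t'\|^2.$$

Also $\sqrt{n_t}\,|\mu_t-\mu_r|\le\sum_{u>t}2^{(t+1-u)/2}a_u$. Young's inequality gives $\sum n_t|\mu_t-\mu_r|^2\le16\sum a_t^2$. Therefore $\|v-\bar v\|\le\|v-\mu_r\|\le4\|Lv\|$.

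To invert, set $v_0=0$, solve for the layers in order, and subtract the mean. □

Let $L_I$ be the filter bank that applies a tensor product to each cell: the matrix $L$ in each block of $I$, and the $\ell_2$-normalized sum in every other block. Thus $L_\emptyset=C$, and

$$L_I=L_IQ_I,\qquad\|L_Iy\|\approx\|Q_Iy\|.\tag{5}$$

On the range of $Q_I$, the map $L_I$ is a bijection onto its coefficient space. We denote the inverse by $L_I^{-1}$. Together, the $L_I$ have exactly $2^n$ filters.

**Prediction and enhancement.** For large $I$, the filters of $L_I$ already have $s$ vanishing moments. For small $I$, we first subtract a prediction. Put

$$p_J(\xi):=\prod_{l\in J}\cos^2\frac{\xi(l)}2,\qquad F_J(\xi):=\prod_{a=0}^{w-1}p_J(2^a\xi).$$

Let $G_J$ and $H$ be the convolutions with the nonnegative symbols

$$g_J:=\frac{1-(1-F_J^s)^s}{p_J}=\sum_{r=1}^s(-1)^{r-1}\binom sr\frac{F_J^{sr}}{p_J},\tag{6}$$

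$$h:=\sum_ip_{J_i}(1-p_{J_i})^s=\sum_i\sum_{r=0}^s(-1)^r\binom srp_{J_i}^{r+1}.\tag{7}$$

We would like to use $L_I(1-G_JP_J)$, with $J=J(I)$, together with the single filter $HC$. These have too many taps. However, they average over the coordinates outside a few blocks, and that averaging can do the work of the convolution as well.

*Lemma 2 (folding):* Let $n\ge q$, let $I$ be small, and put $J:=J(I)$. Let $b\le2s^2w|J|$, and let $U_\theta$, $\theta\in\{0,1\}^b$, be permutations of $\mathbb Z^J$ that commute with translations by $2\mathbb Z^J$. Define

$$(Ty)(x,z):=2^{-b}\sum_\theta y(U_\theta x,z),\qquad(x,z)\in\mathbb Z^J\times\mathbb Z^{J^c}.$$

There is a map $\vartheta:\{0,1\}^{J^c}\to\{0,1\}^b$ such that the single permutation operator

$$(T^\sharp y)(x,z):=y(U_{\vartheta(z\bmod2)}x,z)$$

satisfies $P_{J^c}T^\sharp y=P_{J^c}Ty$ whenever $Zy=0$.

*Proof:* Since $|J|\le2sm$, we have $b\le4s^3wm$. Arrange $4s^4w$ of the blocks outside $I$ in groups of $s$. Each group contains $m$ disjoint sets of $s$ coordinates, each set meeting $s$ different blocks. Choose $b$ of these sets, and let the bits of $\vartheta(\nu)$ be the parities of $\nu$ on them.

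The indicator of $\{\vartheta=\theta\}$ is then $2^{-b}$ plus a combination of Walsh functions that involve at least $s$ blocks. If $Zy=0$, the function $\nu\mapsto y(U_\theta x,2k+\nu)$ is a combination of Walsh functions that involve fewer than $s$ blocks. Its mean against that indicator is therefore $2^{-b}$ times its mean. Sum over $\theta$. □

The function $\cos^2(2^at/2)$ is the characteristic function of $2^a(\epsilon-\epsilon')$, for independent fair bits $\epsilon,\epsilon'$. So convolution with symbol $F_J^{sr}/p_J$, applied after $P_J$, is an average of permutations $x\mapsto(x+u)\oplus a$. It uses $2(wsr-1)+1\le2s^2w$ bits per coordinate. Likewise, the symbol $p_{J_i}(2\cdot)^{r+1}$ gives an average of translations that uses $2r+2\le2s^2w$ bits per coordinate. Lemma 2 applies to both.

For small $I$, expand $G_JP_J$ by (6) and replace each of these averages $T$ by $T^\sharp$. Call the result $M_I$. Obtain $M_\emptyset$ in the same way from the convolution with symbol $h(2\cdot)$, using (7). If $n<q$, make no replacements. Since $Q_I=Q_IP_{J^c}$, $C=CP_{J_i^c}$ and $PZ=0$, in all cases

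$$Q_IM_I=Q_IG_JP+Q_IM_IZ,\qquad CM_\emptyset=HC+CM_\emptyset Z.\tag{8}$$

Here we used that $Q_IG_JP_J=Q_IG_JP$.

*Definition 1:* The U-CAMP filter bank is $W=(W_I)_I$, where

$$W_I:=\begin{cases}L_I,&I\text{ large},\\ L_I(1-M_I),&I\text{ small},\\ CM_\emptyset,&I=\emptyset.\end{cases}\tag{9}$$

Its $2^n$ mother wavelets form the set $\Psi$. The one given by $W_\emptyset$ is denoted by $\psi_\emptyset$. □

Clearly $\|M_I\|\lesssim1$ and $\|W\|\lesssim1$.

**Localness.** The bank $L_I$ has at most $(D+1)^{|I|}2^n$ taps, and composition with a permutation does not change this number. Hence, for $n\ge q$,

$$\operatorname{vol}(\Psi)\le(s+1)\big((D+2)^q+q\big).$$

Only finitely many dimensions remain, so $\operatorname{vol}(\Psi)\lesssim1$ for all $n$.

## III. Fast algorithms for decomposition and reconstruction

The input is $y_0\in\ell_2(\mathbb Z^n)$ and a level $j_0<0$.

**(1) Decomposition.** For $j=-1,\dots,j_0$, compute

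$$y_j=Cy_{j+1},\qquad d_j=(d_{j,I})_I=Wy_{j+1}.$$

**(2) Reconstruction.** For $j=j_0,\dots,-1$, compute

$$u=C^*y_j+\sum_{I\text{ large}}L_I^{-1}d_{j,I},\qquad y_{j+1}=u+\sum_{I\text{ small}}\big(L_I^{-1}d_{j,I}+Q_IM_Iu\big).$$

To verify the reconstruction, consider the equations $Cy=y_j$ and $W_Iy=d_{j,I}$, $I\ne\emptyset$, with arbitrary right-hand sides. Those for $C$ and for large $I$ say that $(P+Z)y=u$. By (8), this implies $Q_IM_Iy=Q_IM_Iu$. The equation for a small $I$ then says that $Q_Iy=L_I^{-1}d_{j,I}+Q_IM_Iu$. So the reconstruction step computes the unique solution.

The step does not use $d_{j,\emptyset}$. By (8), it has the form

$$y_{j+1}=C^*y_j+Sy_j+\Gamma d_j,\qquad S:=\sum_{I\text{ small}}Q_IG_{J(I)}C^*,\tag{10}$$

where $\|\Gamma\|\lesssim1$ and $PS=0=P\Gamma$.

**Complexity.** As in [8], we count array accesses per cell, with the filter offsets tabulated in advance. A permutation costs one access per entry. Each of $L_I$, $L_I^{-1}$ and $Q_I$ is applied one block at a time, at a bounded cost per entry and per block, by Lemma 1. There are at most $q$ blocks and $2^q$ sets $I$. Thus a full cycle costs $\lesssim1$ per entry; the finitely many dimensions $n<q$ do not affect this. The data shrink by the factor $2^n$ at each level, so the same bound holds for the whole pyramid.

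## IV. Performance analysis

### A. The uniform performance of U-CAMP

*Theorem 1:* Let $s\ge2$ be an integer and $n\ge1$. For every $j_0<0$, the U-CAMP decomposition satisfies

$$\|y_0\|^2\approx\|y_{j_0}\|^2+\sum_{j=j_0}^{-1}\|d_j\|^2,\tag{11}$$

with or without the components $d_{j,\emptyset}$. The reconstruction map has norm $\lesssim1$. The system $X(\Psi)$ is a frame, $X(\Psi\setminus\{\psi_\emptyset\})$ is a Riesz basis, and both have $\kappa_0\lesssim1$.

*Theorem 2:* Let $s\ge2$ be an integer and $0<\alpha<s$. There are positive constants $b_s$ and $a_{s,\alpha}$ such that, in every dimension, the U-CAMP system satisfies

$$b_s|f|_\alpha\le N_\alpha(f)\le a_{s,\alpha}|f|_\alpha,\qquad f\in L_2(\mathbb R^n).$$

### B. The need for a redundant wavelet

Call $X(\Psi)$ an *MRA basis* if it is a Riesz basis of $L_2(\mathbb R^n)$, and the closed span $V_0$ of its levels $j<0$ has a Riesz basis formed by the integer shifts of one function $\phi$.

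*Theorem 3:* Every MRA basis satisfies $\kappa_0\kappa_\alpha\ge(2\sqrt n)^\alpha$ for all $\alpha>0$.

The bound is attained by the tensor-product Shannon basis, whose level $j$ occupies the frequencies $2^j\pi\le\|\omega\|_\infty\le2^{j+1}\pi$.

*Corollary 1:* Let a filter bank (2) have fewer than $2^n$ filters, and satisfy (11) with constants independent of $j_0$. Then it generates an MRA basis, so $\kappa_0\kappa_\alpha\ge(2\sqrt n)^\alpha$ for $\alpha>0$.

Thus $\psi_\emptyset$ is superfluous for inversion, but Theorem 2 fails without it.

### C. The conditioning of L-CAMP

*Theorem 4:* Take one of the families I–VIII of [8], with Jackson grade $s$ as listed there. Let $n\ge3$, and multiply the mother wavelets by arbitrary nonzero scalars. Then, for $0\le\alpha<s$,

$$\kappa_\alpha\ge c_\alpha2^{n/2}n^{-2\alpha},$$

where $c_\alpha>0$ depends neither on $n$ nor on the scalars.

## Appendix I. Proofs of Theorems 1, 2 and Corollary 1

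We begin with dimension-free estimates for the Haar pyramid. For nonempty $J$ and $\lambda\ge1$, put

$$\beta_{J,\lambda}(\xi):=\frac{|\xi_J|^2}{(1+\lambda^2|\xi_J|^2)^2}.$$

*Lemma 3:* There is an absolute $\rho\in(0,1]$ such that the following hold for $f\in L_2$, $y_j(k)=\langle f,\chi_{j,k}\rangle$ and $\Omega:=\{\rho/2<|\xi|\le\rho\}$.

(a) $\displaystyle\int_{\mathbb T^n}\min(1,|\xi|)^{2s}|\widehat y_j|^2\le\int_{\mathbb R^n}\min(1,2^{-j}|\omega|)^{2s}|\widehat f|^2$.

(b) $\displaystyle\sum_j\int_{\mathbb T^n}\beta_{J,\lambda}|\widehat y_j|^2\le c\lambda^{-2}\|f\|^2$.

(c) $\displaystyle|f|_\alpha^2\le c\sum_j(2^j\rho)^{2\alpha}\int_\Omega|\widehat y_j|^2$ for every $\alpha\ge0$.

*Proof:* With $\widehat f_j:=2^{jn/2}\widehat f(2^j\cdot)$ and $\eta:=\xi+2\pi k$,

$$\widehat y_j(\xi)=\sum_{k\in\mathbb Z^n}\widehat f_j(\eta)\overline{\widehat\chi(\eta)}.$$

For fixed $\xi\in\mathbb T^n$, the numbers $|\widehat\chi(\eta)|^2$ form a product probability distribution in $k$. Since $|\xi|\le|\eta|$, Cauchy–Schwarz gives (a).

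The $l$th marginal gives an integer $r\ne0$ mass at most $\xi(l)^2/(\pi r)^2$. So the event $k_J\ne0$ has probability at most $\min(1,|\xi_J|^2)$. Using $|\eta_J|^{1/2}\le|\xi_J|^{1/2}+\sum_{l\in J}|2\pi k(l)|^{1/2}$, we obtain

$$\sum_{k_J\ne0}|\widehat\chi(\eta)|^2|\eta_J|^{1/2}\le c|\xi_J|^2.\tag{12}$$

Write $\widehat y_j=m_j+e_j$, where $m_j$ collects the terms with $k_J=0$. The other terms have $|\eta_J|\ge1$. Hence Cauchy–Schwarz and (12) give

$$\int_{\mathbb T^n}\frac{|e_j|^2}{|\xi_J|^2}\le c\int_{|\omega_J|\ge2^j}\Big(\frac{2^j}{|\omega_J|}\Big)^{1/2}|\widehat f|^2.\tag{13}$$

For each $\omega$, the weights on the right sum over $j$ to at most $4$.

For (b), we have $\beta_{J,\lambda}|\xi_J|^2\le\lambda^{-4}$, so (13) handles $e_j$. Also

$$\int\beta_{J,\lambda}|m_j|^2\le\int\beta_{J,\lambda}(2^{-j}\omega)|\widehat f|^2,\qquad\sum_j\beta_{J,\lambda}(2^{-j}\omega)\le c\lambda^{-2}.$$

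For (c), take $J=\{1,\dots,n\}$ and $v(t):=\min(t,K)^{2\alpha}$. The sets $2^j\Omega$ tile $\mathbb R^n\setminus\{0\}$, and $|\widehat\chi|^2\ge1/2$ on $\Omega$. Thus

$$\int v(|\omega|)|\widehat f|^2\le4\sum_jv(2^j\rho)\int_\Omega\big(|\widehat y_j|^2+|e_j|^2\big).$$

We have $v(2^j\rho)\le v(|\omega|)$ when $|\omega|\ge2^j$. By (13), the $e_j$ therefore contribute at most $c\rho^2$ times the left side, which is finite. Fix $\rho$ with $c\rho^2\le1/2$, absorb this term, and let $K\to\infty$. □

*Lemma 4:* For $y\in\ell_2(\mathbb Z^n)$,

$$\|(1-P_J)y\|^2\le\int|\xi_J|^2|\widehat y|^2,\qquad\|Zy\|^2\le\int|\xi|^{2s}|\widehat y|^2.\tag{14}$$

On $\mathbb T^n$,

$$g_J\le sp_J^{s-1},\qquad|\xi_J|^2g_J^2\le256s^2\beta_{J,R},\qquad1-F_J\le R^2|\xi_J|^2.\tag{15}$$

*Proof:* The projection $1-P_{\{l\}}$ is dominated by the multiplier $|1-e^{i\xi(l)}|^2\le\xi(l)^2$. Such inequalities between positive operators are preserved by tensor products. By inspecting Walsh functions,

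$$1-P_J\le\sum_{l\in J}(1-P_{\{l\}}),\qquad Z\le\sum_{|\sigma|=s}\prod_{l\in\sigma}(1-P_{\{l\}}).$$

This gives (14).

By (6), $g_J\le sF_J^s/p_J\le sF_J^{s-1}$, and $F_J\le p_J$. The univariate factor of $F_J$ is $\sin^2(Rt/2)/(R\sin(t/2))^2$. For $|Rt|\le2\pi$ it is at most $\cos^2(Rt/4)$, and for the remaining $|t|\le\pi$ it is at most $\pi^2/(Rt)^2$. In both cases it is at most $(1+R^2t^2/16)^{-1}$. Hence $F_J\le(1+R^2|\xi_J|^2/16)^{-1}$. As $s\ge2$, the first two bounds in (15) follow. The third follows from $1-p_J(\xi)\le|\xi_J|^2/4$. □

We also use the bound $p_J\le e^{-|\xi_J|^2/4}$ on $\mathbb T^n$, and the identity $\sum_j\|(1-P)y_j\|^2=\|f\|^2$.

*Lemma 5:* If a filter bank (2) satisfies (11) uniformly in $j_0$, then it generates a frame with the same bounds. If it also has fewer than $2^n$ filters, that frame is an MRA basis with $\phi=\chi$.

*Proof:* Let $j_0\to-\infty$ and dilate. Then $\sum_{j<r}\|Wy_{j+1}\|^2$ is equivalent to $\|y_r\|^2$, with the same bounds. Letting $r\to\infty$ gives the frame property. The case $r=0$ shows that the levels $j<0$ span $V_0(\chi)$, the closed span of the shifts of $\chi$.

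In polyphase form, one decomposition step is multiplication by a matrix with $2^n$ columns, and this matrix is uniformly bounded below. With fewer than $2^n$ filters it has at most $2^n$ rows, so it is square and boundedly invertible. Hence the functions $\chi_{j_0,k}$ and $\psi_{j,k}$, $j_0\le j<0$, form a Riesz basis of $V_0(\chi)$, uniformly in $j_0$. Every finite subset of the wavelet system is a dilate of a subset of such a basis. So the frame is a Riesz basis. □

Corollary 1 follows from Lemma 5 and Theorem 3.

*Proof of Theorem 1:* Put $f:=\sum_ky_0(k)\chi_{0,k}$. For small $I$ and $J=J(I)$, we have $Q_I\le1-P_J$. Moreover,

$$C^*y_j=y_{j+1}-(1-P)y_{j+1}.$$

Since $\beta_{J,R}\le R^{-2}$, Lemma 4 gives

$$\|Q_IG_JC^*y_j\|^2\le512s^2\Big(\int\beta_{J,R}|\widehat y_{j+1}|^2+R^{-2}\|(1-P)y_{j+1}\|^2\Big).$$

Sum over $j$, using Lemma 3(b), and over the at most $q^s$ small sets:

$$\sum_j\|Sy_j\|^2\le c\,s^2(4s^4w+s)^s\,4^{-w}\|y_0\|^2\le\tfrac14\|y_0\|^2.\tag{16}$$

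The last inequality is our choice of $w$. Since $c$ is absolute, the choice depends only on $s$.

By (10) and (16),

$$\|y_0\|^2=\|y_{j_0}\|^2+\sum_{j=j_0}^{-1}\|Sy_j+\Gamma d_j\|^2\le\|y_{j_0}\|^2+\tfrac12\|y_0\|^2+2\sum_{j=j_0}^{-1}\|\Gamma d_j\|^2.$$

This proves one half of (11), without using $d_{j,\emptyset}$. By Section III, any data $y_{j_0}$ and $(d_{j,I})_{I\ne\emptyset}$ are the decomposition of their own reconstruction. So the reconstruction map has norm $\lesssim1$.

Conversely, apply $W$ to $y_{j+1}=(1-P)y_{j+1}+C^*y_j$. By (8),

$$\|d_j\|\lesssim\|(1-P)y_{j+1}\|+\|Sy_j\|+\|Hy_j\|.$$

We have $h\le\sum_i|\xi_{J_i}|^2e^{-|\xi_{J_i}|^2/4}$, and so $h^2\lesssim\sum_i\beta_{J_i,1}$. Lemma 3(b) and (16) now give the other half of (11). The remaining assertions follow from Lemma 5. □

*Proof of Theorem 2:* We first show that

$$\|Wy\|^2\lesssim\int_{\mathbb T^n}\min(1,|\xi|)^{2s}|\widehat y|^2.\tag{17}$$

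Since $\|W\|\lesssim1$, we may split $\widehat y$ and assume that it is supported in $|\xi|\le1$. By (8) and (9),

$$\|Wy\|\lesssim\|Zy\|+\|HCy\|+\sum_{I\text{ small}}\|(1-G_{J(I)}P_{J(I)})y\|.$$

The first term is covered by (14). The second is at most the norm of $h(2\cdot)\widehat y$, and $h(2\xi)\le q|\xi|^{2s}$.

For the third, the spectrum of $P_Jy$ lies in the disjoint unit balls of the torus about the points $\gamma\in\{0,\pi\}^J$. For $|\xi|\le1$,

$$\widehat{P_Jy}(\xi)=p_J(\xi)\widehat y(\xi),\qquad|\widehat{P_Jy}(\xi+\gamma)|^2=p_J(\xi+\gamma)\,p_J(\xi)\,|\widehat y(\xi)|^2.$$

As $\sum_\gamma p_J(\xi+\gamma)=1$, it follows that

$$\|(1-G_JP_J)y\|^2\le\int\Big((1-F_J^s)^{2s}+\max_{\gamma\ne0}g_J(\xi+\gamma)^2\Big)|\widehat y|^2.$$

For $\gamma\ne0$ we have $p_J(\xi+\gamma)\le|\xi|^2$. By (15), the bracket is $\lesssim|\xi|^{4s}+|\xi|^{4s-4}\lesssim|\xi|^{2s}$. This proves (17).

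Now (3), (17) and Lemma 3(a) give

$$N_\alpha(f)^2\lesssim\int\sum_j4^{j\alpha}\min(1,2^{-j}|\omega|)^{2s}\,|\widehat f|^2.$$

For $0<\alpha<s$, the sum is at most $|\omega|^{2\alpha}$ times a constant depending on $s$ and $\alpha$. This is the upper bound.

For the lower bound, let $\xi\in\Omega$. Some block has $|\xi_{J_i}|^2\ge\rho^2/(4q)$, and then

$$\tfrac34\le p_{J_i}(\xi)\le e^{-\rho^2/(16q)}.$$

Thus $h\gtrsim1$ on $\Omega$. By (8) and (5),

$$\int_\Omega|\widehat y_j|^2\lesssim\|Hy_j\|^2\lesssim\|W_\emptyset y_{j+1}\|^2+\|Zy_{j+1}\|^2\lesssim\|Wy_{j+1}\|^2.$$

Lemma 3(c) and (3) complete the proof. □

## Appendix II. Proofs of Theorems 3, 4

*Proof of Theorem 3:* Let $U$ be the ball of small radius $\varepsilon$ about $\pi\mathbf e_1$. Choose measurably, for $\omega\in U$, a unit vector $(\widehat f(\omega),\widehat f(\omega-2\pi\mathbf e_1))$ orthogonal to $(\widehat\phi(\omega),\widehat\phi(\omega-2\pi\mathbf e_1))$. Set $\widehat f=0$ elsewhere. Then $f\perp V_0$, so only the levels $j\ge0$ contribute, and

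$$N_\alpha(f)\ge N_0(f)\ge B_0\|f\|,\qquad|f|_\alpha\le(\pi+\varepsilon)^\alpha\|f\|.$$

Hence $A_\alpha\ge B_0\pi^{-\alpha}$.

Next, let $U'$ be the $\varepsilon$-neighborhood of $(\pi,\dots,\pi)+2\pi\mathbb Z^n$. Define a nonzero $f_0\in V_0$ by $\widehat f_0:=1_{U'}\widehat\phi$. Let $\Pi$ be the orthogonal projection onto the closed span of the levels $j\ge0$. This span meets $V_0$ trivially, so $f:=f_0-\Pi f_0\ne0$.

The projection $\Pi$ commutes with integer shifts, and therefore with periodic Fourier multipliers. Thus $\widehat f$ vanishes outside $U'$. Only the levels $j<0$ contribute now, and

$$N_\alpha(f)\le2^{-\alpha}A_0\|f\|,\qquad|f|_\alpha\ge(\pi\sqrt n-\varepsilon)^\alpha\|f\|.$$

Hence $B_\alpha\le A_0(2\pi\sqrt n)^{-\alpha}$. Divide the two bounds. □

*Proof of Theorem 4:* Here $c$ may depend on $\alpha$. We use a weighted form of the necessary condition of Chui and Shi [2]. Put

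$$\Theta(\omega):=\sum_{\psi,j}4^{j\alpha}|\widehat\psi(2^{-j}\omega)|^2.$$

This function is continuous off the origin, because $\widehat\psi=O(\min(|\omega|^s,|\omega|^{-1}))$.

Let $\widehat f\in C_c^\infty(\mathbb R^n\setminus\{0\})$. The sum $\sum_k|\langle f(\cdot-t),\psi_{j,k}\rangle|^2$ is $2^{-j}\mathbb Z^n$-periodic in $t$, with mean $\int|\widehat f|^2|\widehat\psi(2^{-j}\cdot)|^2$. It is $O(2^{jn})$ as $j\to-\infty$, uniformly in $t$. Average the square of (1) over $t\in[0,2^r]^n$ and let $r\to\infty$. This gives $B_\alpha^2|f|_\alpha^2\le\int\Theta|\widehat f|^2$, and hence $B_\alpha^2\le\Theta(\mathbf e_1)$.

By [8, (6)], the transforms of all the mother wavelets except $\psi_0$ and $\psi_{\mathbf e_1}$ vanish on the line $\mathbb R\mathbf e_1$. By [8, Section V], the restriction of the enhancement mask to that line does not depend on $n$. Before rescaling, the two remaining transforms are therefore $2^{-n/2}$ times fixed functions on that line. If $\lambda$ is the larger modulus of their two scalars, then

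$$B_\alpha\le c\lambda2^{-n/2}.$$

Before rescaling, both wavelets have squared norm at least $1/2$. Indeed, $\psi_0-\chi_{1,0}\in V_0(\chi)$, and the filter of $\psi_{\mathbf e_1}$ has a tap equal to $1$. Let $\psi$ be the rescaled one whose scalar has modulus $\lambda$.

Since $\widehat\psi(2\cdot)$ is a periodic multiple of $\widehat\chi$, (12) gives

$$\int|\omega|^{1/2}|\widehat\psi|^2\le cn\|\psi\|^2.$$

So at least half of the energy of $\widehat\psi$ lies in a ball $|\omega|\le cn^2$. Let $\widehat f$ be the restriction of $\widehat\psi$ to that ball. Then

$$N_\alpha(f)\ge|\langle f,\psi\rangle|=\|f\|^2\ge\tfrac12\lambda\|f\|,\qquad|f|_\alpha\le cn^{2\alpha}\|f\|.$$

Thus $A_\alpha\ge\lambda n^{-2\alpha}/c$, and the theorem follows. □
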